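# On the Price of Hiding Edges in Vertex-Weighted Bipartite $b$-matching: a Tight $9/8$ Bound for Independent Types, Large Markets, and Two Task Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study randomized mechanisms without payments for the Maximum Vertex-weighted $b$-Matching (MVbM) problem. Risk-neutral agents may hide edges or capacity, but cannot invent them. The best deterministic truthful mechanism is known to have approximation ratio $2$. We show that, when the agents' types are independent and their distributions are known, the best ratio of a Bayesian truthful mechanism is exactly $9/8$. The upper bound is not specific to matchings: in every finite downward-closed allocation problem with independent types, any algorithm can be made Bayesian truthful while keeping $8/9$ of its expected welfare. We then show that $9/8$ is also the optimal ratio in dominant strategies, with no prior, in two cases. The first is the limit in which the number of copies of every task is large compared with the capacities. The second allows arbitrary graphs and capacities, but only two task values. Finally, for arbitrary graphs and values with unit capacities, we place the optimal ratio in dominant strategies between $1.125$ and $1.16$.

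## 1 Introduction

A department preparing for a research assessment has to credit each submitted publication to one of its authors, and each author can be credited with only a few. Everyone knows what the publications are worth, but the department relies on the authors to say which ones they can claim. An author who stays silent about a weak publication may force the department to credit them with a strong one. The department cannot use money to prevent this, so it has to give up some value in exchange for complete reports. This paper asks how much.

Auricchio and Zhang [1] modelled this situation as an MVbM problem in which agents can hide edges and capacity. They proved that, for deterministic mechanisms, the answer is one half of the optimal value. They also proposed studying random priorities, which were later examined experimentally in [2]. We allow any kind of randomization and find that, in three different regimes, the answer is one ninth.

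**Mechanisms without money for agents who withhold options.** Dughmi and Ghosh [3] introduced assignment problems with public values and private edges. For weighted matching they proved a tight deterministic ratio of $2$. They also proved a lower bound of $2/(2\sqrt2-1)\approx1.094$ for randomized mechanisms, on a vertex-weighted example. Constant ratios have since been obtained for generalized assignment and other packing problems [4, 5], and recently for 2-exchange systems [6], where $1.094$ is still the lower bound quoted. For our problem with unit capacities, the greedy mechanism of [1] with a random priority order is the Ranking algorithm [7]. Applying its guarantee to the tasks above each value threshold gives the ratio $e/(e-1)\approx1.58$. In economics, agents who can withhold but not fabricate are studied under the names of partial verification and hard evidence [8, 9].

When payments are allowed and types are independent, any algorithm can be made Bayesian truthful with essentially no loss of welfare [10, 11, 12]. Our main result is the counterpart of that theorem for agents who can withhold options and cannot be charged.

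**Our Contributions.** Our main tool is a lemma about a single agent facing priced options. We promise the agent the largest weighted harmonic mean of value and surplus among the options it reports. Hiding options cannot raise this promise, and we show that a lottery over two options keeps it at a small cost. We obtain the following results, which Table 1 summarizes.

1. No truthful or Bayesian truthful mechanism has a ratio below $9/8$, even with unit capacities, two task values, and many copies of each task (Theorem 1).
2. With known independent priors, any algorithm for a finite downward-closed problem can be made Bayesian truthful at a loss of at most $1/9$ of its expected welfare (Theorem 2). For MVbM with explicitly listed priors, a fraction $8/9-\epsilon$ of the optimum is attainable in polynomial time (Theorem 3).
3. If every task has at least $k$ copies and capacities are at most $b$, a prior-free truthful mechanism obtains a fraction $8/9-4\sqrt{b/k}$ of the optimum (Theorem 4).
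4. If the tasks take at most two values, a prior-free truthful mechanism has ratio $9/8$ for all graphs and capacities (Theorem 5).
5. With unit capacities, a prior-free truthful mechanism has ratio below $1.16$ for all graphs and values (Theorem 6).

We do not determine the optimal ratio in dominant strategies on unrestricted instances.

| Mechanism | Assumption | Truthfulness | Ratio | Lower bound |
|---|---|---|---|---|
| $\mathbb M_{RS}$ | known independent priors | Bayesian | $9/8$ | $9/8$ |
| $\mathbb M_{PP}$ | $k$ copies, capacities $\le b$ | dominant strategies | $\to 9/8$ as $k/b\to\infty$ | $9/8$ |
| $\mathbb M_{BL}$ | two task values | dominant strategies | $9/8$ | $9/8$ |
| $\mathbb M_{RW}$ | unit capacities | dominant strategies | $<1.16$ | $9/8$ |

*Table 1: Our mechanisms. Truthfulness and welfare are in expectation.*

Several ingredients come from earlier work. Replacing reports with identically distributed surrogates is due to [10, 11, 12]. Learning prices along a random order is standard in online packing [13]. The balanced assignments of Section 8 are the egalitarian solution of Bogomolnaia and Moulin [14]. The truthfulness of $\mathbb M_{RW}$ rests on the envelope identity of [15], and random rescaling of bids or weights is used for other purposes in [16, 17].

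## 2 Preliminaries

In this section, we fix the notation, which follows [1].

**The MVbM Problem.** Let $G=(A\cup T,E)$ be a bipartite graph with agents $A=\{a_1,\dots,a_n\}$ and tasks $T=\{t_1,\dots,t_m\}$. Task $t_j$ has a public value $q_j>0$. Agent $a_i$ is connected to the tasks in $T_i\subseteq T$ and has an integer capacity $1\le b_i\le m$. A $b$-matching $\mu\subseteq E$ uses each task at most once and each agent $a_i$ at most $b_i$ times. The utility $w_i(\mu)$ is the total value of the tasks of $a_i$, and the welfare is $w(\mu)=\sum_iw_i(\mu)$. We write $OPT$ for the maximum welfare and $x^+$ for $\max\{x,0\}$. Throughout, $\alpha=8/9$ and $\beta=1/9$.

**Fractional Matchings.** A fractional $b$-matching is a vector $y\ge0$ indexed by $E$ with $\sum_jy_{ij}\le b_i$ and $\sum_iy_{ij}\le1$. We use two textbook facts. First, every fractional $b$-matching is the mean of a lottery over $b$-matchings, which can be found in polynomial time. Second, for $\theta\in\mathbb R^n_{\ge0}$, linear programming duality gives
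$$\max_\mu\sum_i\theta_iw_i(\mu)=\min\Big\{\sum_ib_i\pi_i+\sum_jp_j:\ \pi,p\ge0,\ \ \pi_i+p_j\ge\theta_iq_j\text{ on }E\Big\}.\tag{1}$$

## 3 The Game-Theoretical Framework

In this section, we describe what the agents can report and how we evaluate a mechanism.

**The Strategy Space of the Agents.** The type of $a_i$ is $I_i=(T_i,b_i)$. We write $(T_i',b_i')\preceq(T_i,b_i)$ if $T_i'\subseteq T_i$ and $b_i'\le b_i$. An agent of type $I$ can report any $J\preceq I$. This is the Edge and Capacity Manipulation Setting of [1]. Our lower bound uses only edge manipulations.

**The Mechanisms.** A mechanism $\mathbb M$ maps the reports to a random $b$-matching of the reported instance. It may leave tasks unassigned. It is *truthful* if, for all $i$, all $I_{-i}$, and all $J\preceq I_i$,
$$\mathbb E\,w_i(\mathbb M(J,I_{-i}))\le\mathbb E\,w_i(\mathbb M(I_i,I_{-i})).$$
Its approximation ratio is the supremum of $OPT/\mathbb E\,w(\mathbb M)$ over all instances.

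In the Bayesian setting, the types are drawn independently from known distributions $D_1,\dots,D_n$. The mechanism is *Bayesian truthful* if the inequality above holds in expectation over $I_{-i}$, for every $I_i$ in the support of $D_i$. Its ratio is the supremum of $\mathbb E\,OPT/\mathbb E\,w(\mathbb M)$ over all values and priors.

**Downward-Closed Problems.** Theorem 2 holds in a more general model.

- Agent $a_i$ has a finite set of outcomes with public values $v_i(\cdot)\ge0$, including a null outcome of value $0$.
- Its types form a finite set with a partial order $\preceq$, and type $I$ can report any $J\preceq I$.
- Type $I$ has a set $O_i(I)$ of available outcomes, containing the null one, and $O_i(J)\subseteq O_i(I)$ whenever $J\preceq I$.
- A public family of outcome vectors is feasible, and replacing any entry of a feasible vector with the null outcome keeps it feasible.

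An algorithm maps each type profile to a possibly random feasible vector of available outcomes. In the MVbM problem, the outcomes available to $(T_i,b_i)$ are the subsets of $T_i$ of size at most $b_i$. The model also contains the assignment and packing problems of [3, 4, 6] when the agents can only withhold.

## 4 The Lower Bound

In this section, we show that one ninth of the welfare has to be lost.

**Theorem 1.** *No truthful or Bayesian truthful mechanism for the MVbM problem has a ratio smaller than $9/8$. This holds even with unit capacities and two classes of identical tasks, each as large as we like.*

*Proof.* Let $n$ be even. There are $n/2$ tasks of value $2$ and $n$ tasks of value $1$. Every agent has capacity $1$ and is, independently and with probability $1/2$ each, *narrow* or *wide*. A narrow agent is connected to the tasks of value $2$, and a wide agent to all tasks.

Consider a Bayesian truthful mechanism. Let $W_N$ and $W_W$ be the expected total utilities of the narrow and wide agents. A wide agent can report that it is narrow, and the two types are equally likely, so $W_N\le W_W$.

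Let $h_N$ and $h_W$ be the expected numbers of tasks of value $2$ given to the two groups. Then $W_N=2h_N$, $W_W\le n/2+h_W$, and $h_N+h_W\le n/2$. Hence $W_N/2+W_W\le n$, and
$$W_N+W_W\le\tfrac23W_N+\tfrac43W_W\le\tfrac43n.$$

If $X$ agents are wide, then $OPT=n+\min\{X,n/2\}$. Since $\mathbb E(n/2-X)^+=\frac12\mathbb E|X-n/2|\le\sqrt n/4$, we get $\mathbb E\,OPT\ge3n/2-\sqrt n/4$. The ratio is therefore at least $\frac98\big(1-\frac1{6\sqrt n}\big)$, which tends to $9/8$.

Finally, a truthful mechanism is Bayesian truthful, and its worst-case ratio is at least its ratio under this prior. $\square$

## 5 The Pricing Lemma

In this section, we consider a single agent. Each option $o$ has a value $v(o)\ge0$, a price $p(o)\ge0$, and a *surplus* $s(o)=v(o)-p(o)$. The prices are never charged. They only record what an option costs the rest of the market. The null option has value and price $0$ and is always available.

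If $s(o)>0$, we define the *level* $\ell(o)$ by
$$\frac1{\ell(o)}=\frac34\cdot\frac1{v(o)}+\frac14\cdot\frac1{s(o)}.$$
Otherwise we set $\ell(o)=0$. In both cases $\ell(o)\le v(o)$. For a finite menu $O$ containing the null option, let $U(O)=\max_{o\in O}\ell(o)$. Removing options cannot increase $U(O)$.

**Lemma 1.** *For every menu $O$, there is a lottery over at most two of its options, each either null or of positive surplus, such that*

*(i) its expected value is exactly $U(O)$;*

*(ii) its expected surplus is at least $\max_{o\in O}\big(\alpha v(o)-p(o)\big)$.*

*Proof.* An option with value $v$ and surplus $s>0$ has level $\ell=4vs/(v+3s)$. It satisfies
$$\frac sv\Big(1-\frac\ell v\Big)=\frac{s(v-s)}{v(v+3s)}\le\frac19,\tag{2}$$
because the inequality is equivalent to $(v-3s)^2\ge0$.

Let $U=U(O)$. If $U=0$, no option has positive surplus and the null option works. So let $U>0$.

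Let $o^*$ maximize $\alpha v(o)-p(o)$, and take $o^*$ to be null if the maximum is $0$. Write $v^*$ and $s^*$ for its value and surplus. Then $o^*$ is null or $s^*>0$, and the bound in (ii) is $s^*-v^*/9$.

Suppose first that $v^*\ge U$. We choose $o^*$ with probability $U/v^*$, and the null option otherwise. The expected value is $U$. Since $U\ge\ell(o^*)$, the expected surplus is at least $s^*\ell(o^*)/v^*$, which is at least $s^*-v^*/9$ by (2).

Suppose now that $v^*<U$. Let $o$ be an option of level $U$, with value $v\ge U$ and surplus $s>0$. We choose $o$ with probability $h=(U-v^*)/(v-v^*)$, and $o^*$ otherwise. The expected value is again $U$, and the expected surplus is
$$s^*-h(s^*-s)\ge s^*-h(v^*-s).$$
If $v^*\le s$, we are done. Otherwise $s<v^*<U\le v$, so there are $\delta>0$ and $z\in(1,4)$ with
$$\frac1U=\frac1v+\delta,\qquad\frac1{v^*}=\frac1v+z\delta,\qquad\frac1s=\frac1v+4\delta.$$
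Then $U-v^*=Uv^*(z-1)\delta$, $\ v^*-s=v^*s(4-z)\delta$, $\ v-v^*=vv^*z\delta$, and $U\delta=1-U/v$. Substituting,
$$h(v^*-s)=v^*\cdot\frac sv\Big(1-\frac Uv\Big)\cdot\Big(5-z-\frac4z\Big)\le\frac{v^*}9,$$
by (2) and $z+4/z\ge4$. $\square$

**Example 1.** In the instance of Theorem 1, give the price $4/3$ to the tasks of value $2$ and the price $0$ to the others. Their levels are $4/3$ and $1$. A narrow agent receives a task of value $2$ with probability $2/3$. A wide agent receives one with probability $1/3$, and a task of value $1$ otherwise. Both have utility $4/3$, and the expected demand for the tasks of value $2$ equals their supply.

## 6 The Optimal Ratio for Independent Types

In this section, we prove our main result. The idea is to apply Lemma 1 with the agent's own types as the options. Choosing option $J$ means being treated as type $J$, and the supply of this option is its prior probability.

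Let $D$ be a distribution on a finite partially ordered set, and let $g\ge0$ be a function on its support. Consider the following linear program, with a variable $x(I,J)\ge0$ for each pair $J\preceq I$ in the support, where $U_x(I)=\sum_{J\preceq I}x(I,J)g(J)$:
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_ID(I)U_x(I)\\ \text{subject to}\quad&\textstyle\sum_Jx(I,J)\le1&&\text{for all }I,\\&U_x(J)\le U_x(I)&&\text{for all }J\preceq I,\\&\textstyle\sum_ID(I)x(I,J)\le D(J)&&\text{for all }J.\end{aligned}\tag{3}$$

**Lemma 2.** *The optimum of (3) is at least $\alpha\sum_ID(I)g(I)$.*

*Proof.* The program is feasible and bounded. By strong duality, there are multipliers $p(J)\ge0$ for the last family of constraints such that the optimum equals the maximum of
$$\sum_ID(I)\sum_{J\preceq I}x(I,J)\big(g(J)-p(J)\big)+\sum_JD(J)p(J)\tag{4}$$
over all $x\ge0$ satisfying the first two families.

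Regard $J$ as an option with value $g(J)$ and price $p(J)$. Let $x(I,\cdot)$ be the lottery of Lemma 1 for the menu consisting of the null option and all $J\preceq I$. The menus grow with $I$, so by (i) this $x$ satisfies the first two families. The menu of $I$ contains $I$, so by (ii) the inner sum in (4) is at least $\alpha g(I)-p(I)$. The prices cancel, and the claim follows. $\square$

**Theorem 2.** *Consider a finite downward-closed problem with independent types drawn from known distributions. For every algorithm $\mathcal A$, there is a Bayesian truthful mechanism without payments whose expected welfare is at least $8/9$ of that of $\mathcal A$. In particular, the optimal ratio of Bayesian truthful mechanisms for the MVbM problem with independent types is exactly $9/8$.*

*Proof.* Let $g_i(J)$ be the expected value that $\mathcal A$ gives to $a_i$ when its type is $J$ and the other types are drawn from their priors. Let $x_i$ be an optimal solution of (3) for $D_i$ and $g_i$. The *resampling mechanism* $\mathbb M_{RS}$ has three steps.

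1. Independently for each agent $a_i$ with report $I$, declare $a_i$ *active* with surrogate $J$ with probability $x_i(I,J)$.
2. With the remaining probability, declare $a_i$ *inactive*, and draw its surrogate $J$ with probability proportional to $r_i(J)=D_i(J)-\sum_{I'}D_i(I')x_i(I',J)\ge0$.
3. Run $\mathcal A$ on the surrogates. Active agents keep their outcomes, and inactive agents receive the null outcome.

An agent whose report lies outside the support of its prior is inactive and has an arbitrary surrogate.

The output is feasible by downward closure. An active agent has $J\preceq I$, so its outcome is available to it.

A truthful agent is inactive with probability $\sum_Jr_i(J)$, so its surrogate has distribution exactly $D_i$. Hence, when the other agents are truthful, their surrogates follow their priors and are independent of each other and of the surrogate of $a_i$. The expected utility of $a_i$ from reporting $I$ is then $U_{x_i}(I)$ if $I$ is in the support, and $0$ otherwise. The second family of constraints in (3) now gives Bayesian truthfulness.

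By Lemma 2, the expected welfare is
$$\sum_i\sum_ID_i(I)U_{x_i}(I)\ge\alpha\sum_i\sum_ID_i(I)g_i(I),$$
and the last double sum is the expected welfare of $\mathcal A$. For the final claim, take $\mathcal A$ to be optimal and use Theorem 1. $\square$

The numbers $g_i(J)$ may be hard to compute. In the appendix, we show that estimating them is enough, with no loss in truthfulness.

**Theorem 3.** *Consider the MVbM problem with independent priors given as explicit lists. For every $\epsilon\in(0,1)$, there is an exactly Bayesian truthful mechanism with expected welfare at least $(8/9-\epsilon)\,\mathbb E\,OPT$ that runs in time polynomial in the input size and $1/\epsilon$.*

## 7 The Optimal Ratio in Large Markets

In this section, we drop the prior and require dominant strategies. An instance is a *$(k,b)$-market* if all capacities are at most $b$ and the tasks are publicly partitioned into classes with the following properties. Class $c$ consists of $k_c\ge k$ tasks of the same value $q_c$, and every agent is connected to all of them or to none. A class counts as reported by an agent only if all the edges to it are reported.

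Let $\delta=\sqrt{b/k}$. We assume $\delta<2/9$, since otherwise Theorem 4 is trivial. Add $2m$ dummy agents without edges, and set
$$N=n+2m,\qquad L=\delta k,\qquad\rho_c=\frac{k_c-L-b}N\in\big(0,\tfrac12\big].$$
The *posted-price mechanism* $\mathbb M_{PP}$ visits the $N$ agents in uniformly random order. It keeps a counter for each class, starting from $Q_{c,1}=0$. At step $t$ it does the following.

1. It sets the prices $p_{c,t}=q_cQ_{c,t}/L$.
2. It draws an option from the lottery of Lemma 1, applied to the classes reported by the current agent $a_i$. If the option is a class, $a_i$ receives $b_i$ tasks from it.
3. It sets $Q_{c,t+1}=(Q_{c,t}+x_{c,t}-\rho_c)^+$, where $x_{c,t}$ is the number of tasks of class $c$ just assigned.

**Theorem 4.** *On $(k,b)$-markets, $\mathbb M_{PP}$ returns a $b$-matching, is truthful, and has expected welfare at least $\big(8/9-4\sqrt{b/k}\big)OPT$. Hence the optimal ratio of truthful mechanisms on $(k,b)$-markets tends to $9/8$ as $k/b\to\infty$.*

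*Proof.* A class is assigned only when its surplus is positive, that is, when $Q_{c,t}<L$. Thus $Q_{c,t}\le L+b$ at all times. It follows that $\sum_tx_{c,t}\le N\rho_c+Q_{c,N+1}\le k_c$, so no class runs out. It also follows that $p_{c,t}\le(1+\delta)q_c$.

The prices that $a_i$ faces do not depend on its report. By Lemma 1(i), its expected utility is its reported capacity times the largest level among its reported classes. Hence the mechanism is truthful.

We now bound the welfare $W$. Fix an optimal $b$-matching. Let $y_{c,t}$ be the number of tasks of class $c$ that it gives to the agent visited at step $t$, and let $Y_c=\sum_ty_{c,t}\le k_c$. Put $\gamma=1-\delta-\delta^2\in(0,1)$. The bound in Lemma 1(ii) is nonnegative, so given the past and the current agent,
$$\mathbb E\sum_c(q_c-p_{c,t})x_{c,t}\ge\gamma\sum_c(\alpha q_c-p_{c,t})y_{c,t}.$$
Summing over $t$, we get
$$\mathbb E\,W\ge\alpha\gamma\,OPT-\sum_c\mathbb E\sum_tp_{c,t}(\rho_c-x_{c,t})-\sum_c\mathbb E\sum_tp_{c,t}(\gamma y_{c,t}-\rho_c).\tag{5}$$
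We bound the two error terms for one class, dropping the index $c$ except in $k_c$.

*The first term.* Let $d_t=\min\{\rho,Q_t+x_t\}$, so that $Q_{t+1}=Q_t+x_t-d_t$ and $\sum_td_t\le\sum_tx_t$. If $d_t<\rho$, then $Q_t\le d_t$. Hence $Q_t(\rho-d_t)\le d_t(\rho-d_t)$ in all cases. Moreover,
$$Q_t(d_t-x_t)=\tfrac12\big(Q_t^2-Q_{t+1}^2\big)+\tfrac12(x_t-d_t)^2.$$
Adding these two relations and summing over $t$,
$$\sum_tQ_t(\rho-x_t)\le\sum_t\big(\rho d_t+\tfrac12x_t^2\big)\le b\sum_tx_t.$$
Since $b/L=\delta$, the first error term in (5), summed over all classes, is at most $\delta\,\mathbb E\,W$.

*The second term.* Let $\bar y_t$ be the average of $y_t,\dots,y_N$. It is the conditional expectation of $y_t$ given the first $t-1$ steps, and these steps determine $p_t$. Put $\tau=k_c/N$. Since $\rho\ge\gamma\tau$,
$$\mathbb E\,p_t(\gamma y_t-\rho)\le(1+\delta)q\,\mathbb E(\bar y_t-\tau)^+.$$
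The variable $\bar y_t$ is an average over a uniformly random set of $r=N-t+1$ agents. So its mean is $\nu=Y/N\le\tau$ and its variance is at most $b\nu/r$. We claim that
$$\mathbb E(\bar y_t-\tau)^+\le\nu\sqrt{b/(2r\tau)}.$$
If $\nu\ge\tau/2$, the claim follows from $\mathbb E(\bar y_t-\nu)^+\le\frac12\sqrt{b\nu/r}$. If $\nu<\tau/2$, we use
$$(\bar y_t-\tau)^+\le\frac{(\bar y_t-\nu)^2}{4(\tau-\nu)}.$$
The expectation is then at most $b\nu/(2r\tau)$. It is also at most $\nu$, and the geometric mean of these two bounds is the claim.

Summing over $r\le N$ gives at most $Y\sqrt{2b/k_c}\le\sqrt2\,\delta Y$. So the second error term in (5), summed over all classes, is at most $\sqrt2\,\delta(1+\delta)OPT$.

Putting the bounds together,
$$(1+\delta)\,\mathbb E\,W\ge\big(\alpha-(\alpha+\sqrt2)(\delta+\delta^2)\big)OPT\ge(1+\delta)(\alpha-4\delta)OPT.$$
The last statement follows from Theorem 1. $\square$

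## 8 The Optimal Ratio for Two Task Values

In this section, the graph and the capacities are arbitrary, but the tasks take at most two values. After rescaling, these are $1$ and $q\in(0,1)$. Let $T^H$ be the set of tasks of value $1$.

Consider a fractional $b$-matching $y$ that uses only the tasks in a set $T'\subseteq T$. The *load* of $a_i$ is $z_i=\sum_jy_{ij}/b_i$. The *threshold* $\lambda_j$ of a task in $T'$ is the smallest load of an agent connected to it, or $1$ if there is none. We say that $y$ is *balanced on $T'$* if

- $y_{ij}>0$ implies $z_i=\lambda_j$, and
- every task of $T'$ with $\lambda_j<1$ is fully assigned.

Any minimizer of the convex quadratic $\sum_ib_i(1-z_i)^2$ is balanced. Indeed, if either condition failed, we could decrease this function by giving a little of a task to its least loaded neighbour. The next lemma is a capacitated form of facts from [14].

**Lemma 3.** *A balanced $y$ has maximum size among the fractional $b$-matchings on $T'$. Moreover, $a_i$ cannot increase its amount $b_iz_i$ by hiding edges or capacity.*

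*Proof.* Every edge to $T'$ meets an agent of load $1$ or a task of threshold below $1$. These agents and tasks are saturated, and no edge of positive weight meets both kinds. So the size of $y$ equals the total capacity of a vertex cover, and is maximum.

Now let primes denote a balanced solution after a misreport by $a_i$, and suppose that $b_i'z_i'>b_iz_i$. Let $S$ be the set of agents whose load has increased. Then $a_i\in S$, and every agent in $S$ receives a strictly larger amount in $y'$ than in $y$.

Let $R$ be the set of tasks from which $S$ receives something in $y'$. If $y'_{ej}>0$ with $a_e\in S$, then $\lambda_j'=z_e'>z_e\ge\lambda_j$. So every $t_j\in R$ is fully assigned in $y$. If $y_{fj}>0$ with $t_j\in R$ and $f\ne i$, then $z_f'\ge\lambda_j'>\lambda_j=z_f$, so $a_f\in S$. Thus $S$ receives at least $|R|$ in $y$ and at most $|R|$ in $y'$, a contradiction. $\square$

The *balanced-layers mechanism* $\mathbb M_{BL}$ computes a balanced $y$ on $T$, with loads $z_i$, and a balanced $y^H$ on $T^H$, with loads $h_i$. It then outputs a lottery over $b$-matchings that gives each $a_i$ the expected utility
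$$u_i=\alpha\,b_i\big(qz_i+(1-q)h_i\big).$$
The main point is that such a lottery exists. It can then be found by linear programming.

**Theorem 5.** *If the tasks take at most two values, $\mathbb M_{BL}$ is well defined, is truthful, and has expected welfare at least $\frac89OPT$. Hence the optimal ratio of truthful mechanisms on these instances is exactly $9/8$.*

*Proof.* Truthfulness follows from Lemma 3. The welfare of any $b$-matching is $q$ times its size plus $1-q$ times its number of tasks in $T^H$. So Lemma 3 also gives $\sum_iu_i\ge\alpha\,OPT$. Tightness follows from Theorem 1.

It remains to show that $u$ is attainable. The attainable utility vectors form a downward-closed polytope in $\mathbb R^n_{\ge0}$. By separation and (1), it suffices to prove
$$\sum_i\theta_iu_i\le\sum_ib_i\pi_i+\sum_jp_j$$
whenever $\theta,\pi,p\ge0$ and $\pi_i+p_j\ge\theta_iq_j$ on every edge.

We split each $p_j$ into an upper and a lower part, both nonnegative. Define the nondecreasing function
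$$e(x)=\min\Big\{\frac\beta{1-x},\ \alpha q+\beta\Big\},\qquad e(1)=\alpha q+\beta.$$
For a task in $T^H$ with threshold $\lambda_j^H$ in $y^H$, the upper part is $p_j\big(\alpha(1-q)+e(\lambda_j^H)\big)$ and the lower part is $p_j\big(\alpha q+\beta-e(\lambda_j^H)\big)$. For any other task, all of $p_j$ is the lower part. We charge $a_i$ a fraction $y^H_{ij}$ of each upper part and a fraction $y_{ij}$ of each lower part. The charges add up to at most $\sum_jp_j$. So it is enough to show that the charge of $a_i$ is at least $\theta_iu_i-b_i\pi_i$.

This is clear if $\pi_i\ge\theta_i$, because $u_i\le b_i$. Otherwise, put $\omega=\pi_i/\theta_i\in[0,1)$, $h=h_i$, $z=z_i$, and $e=e(h)$. Every task connected to $a_i$ has $p_j\ge\theta_i(q_j-\omega)^+$. Those in $T^H$ have $\lambda_j^H\le h$, with equality if $y^H_{ij}>0$. Hence the charge, divided by $\theta_ib_i$, is at least
$$h(1-\omega)\big(\alpha(1-q)+e\big)+z\min\{c_1,c_2\},$$
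where $c_1=(1-\omega)(\alpha q+\beta-e)$ and $c_2=(q-\omega)^+$. We therefore have to prove, for $c\in\{c_1,c_2\}$, that
$$\omega+h\big((1-\omega)e-\omega\alpha(1-q)\big)+z(c-\alpha q)\ge0.\tag{6}$$
The left-hand side is affine in $z$ and nonnegative at $z=0$, so we may take $z=1$.

For $c=c_1$, it equals
$$\omega\big(1-\alpha h(1-q)-\alpha q\big)+(1-\omega)\big(\beta-(1-h)e\big)\ge0.$$

For $c=c_2$, it is affine in $\omega$ on $[0,q]$ and on $[q,1]$, and it is nonnegative at $\omega=0$ and $\omega=1$. At $\omega=q$ it equals $\beta q-h(1-q)(\alpha q-e)$. This is nonnegative if $e=\alpha q+\beta$. If $e=\beta/(1-h)$, we need
$$q+\frac{h(1-q)}{1-h}\ge8hq(1-q).$$
The left-hand side is at least $2\sqrt{hq(1-q)/(1-h)}$. This is at least the right-hand side because $16h(1-h)q(1-q)\le1$. $\square$

## 9 Agents with Unit Capacity

In this section, the graph and the values are arbitrary and there is no prior, but every $b_i$ equals $1$.

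The *random-weights mechanism* $\mathbb M_{RW}$ draws $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,1]$. It returns a matching of maximum *weight* $\sum_i\theta_iw_i(\mu)$, with a fixed tie-breaking rule. The analysis uses an auxiliary function, which we construct in the appendix.

**Lemma 4.** *There is a decreasing, continuously differentiable $\varphi:[0,1]\to(0,1]$ with $\varphi(0)=1$ and $\varphi(1)<4/29$ that has the following property. If $\kappa(\theta)=\inf_{0\le x<\theta}\varphi(x)/(\theta-x)$, then for every $x\in[0,1]$,*
$$\int_0^1\big(|\varphi'(x)|-\kappa(\theta)\big)^+d\theta\le\varphi(x)+x\varphi'(x).$$

**Theorem 6.** *With unit capacities, $\mathbb M_{RW}$ is truthful and its ratio is smaller than $29/25=1.16$.*

*Proof.* For a subgraph $G'$, let $F(G')$ be the maximum weight of a matching in $G'$.

*Truthfulness.* Fix $\theta_{-i}$, and let $u(\theta)$ be the utility of $a_i$ when $\theta_i=\theta$. As a function of $\theta_i$, $F(G)$ is convex and has $u$ as a subgradient. So $u$ is nondecreasing, and
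$$\int_0^\theta u(t)\,dt=F(G)\big|_{\theta_i=\theta}-F(G-a_i).\tag{7}$$
At $\theta=1$, the left-hand side is the expected utility of $a_i$. Hiding edges cannot increase the right-hand side.

*Charging the loss to the agents.* Fix an optimal matching $\mu^*$, and let $\mu$ be the output. From each task $t^0$ covered by $\mu^*$ but not by $\mu$, follow the alternating path $t^0,a^1,t^1,\dots,a^d,t^d$, where $(a^l,t^{l-1})\in\mu^*$ and $(a^l,t^l)\in\mu$. The last task $t^d$ is either not covered by $\mu^*$, or is a fictitious task of value $0$ when $a^d$ is unmatched in $\mu$. Write $q^l$ for the value of $t^l$ and $\theta^l$ for the multiplier of $a^l$. The paths are disjoint, and $w(\mu^*)-w(\mu)$ is at most the sum of $q^0-q^d$ over all of them.

Along each path, define
$$p^0=0,\qquad p^l=\theta^lq^l-\big(\theta^lq^{l-1}-p^{l-1}\big)^+.$$
By induction, reassigning only $a^1,\dots,a^l$ frees $t^l$ at a loss in weight of exactly $p^l$. Indeed, we can either unassign $a^l$, or free $t^{l-1}$ and give it to $a^l$. Since $\mu$ has maximum weight, $0\le p^l\le q^l$.

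Let $S^l=q^l\varphi(p^l/q^l)$, with $S^l=0$ if $q^l=0$. We charge $S^{l-1}-S^l$ to $a^l$, and nothing to agents on no path. Since $S^0=q^0$ and $S^d\le q^d$, the charges add up to at least $w(\mu^*)-w(\mu)$.

*The charge of one agent.* Let $\mu^*$ match $a_i$ to $t^*$, and rescale the values so that $t^*$ has value $1$. Fix $\theta_{-i}$, and put
$$P=F(G-a_i)-F(G-a_i-t^*)\in[0,1].$$
Matching $a_i$ to $t^*$ shows that (7) is at least $\theta-P$. Since $u$ is nondecreasing, applying this at the end of the interval on which $u<1$ gives
$$\int_0^1(1-u(\theta))^+d\theta\le P.\tag{8}$$

Suppose that, for $\theta_i=\theta$, agent $a_i$ is the agent $a^l$ of a path, and put $r=p^{l-1}$. Then
$$r\ge F(G)-F(G-t^*)\ge P.$$
The first inequality holds because $t^*$ can be freed at a loss of $r$. The second is Shapley's complementarity theorem [18], which states that $F(G)+F(G-a-t)\ge F(G-a)+F(G-t)$ for any agent $a$ and task $t$ of a weighted bipartite graph.

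Write $u=u(\theta)$. If $u=0$, the charge is $\varphi(r)\le\varphi(P)$. Otherwise it is $\varphi(r)-u\varphi(r')$, where $r'=\theta-(\theta-r)^+/u$. There are three cases.

- If $u\le1$, then $r'\le r$, and the charge is at most $(1-u)\varphi(P)$.
- If $u>1$ and $r\ge\theta$, then $r'\le r$, and the charge is at most $0$.
- If $u>1$ and $r<\theta$, then $r<r'<\theta$ and $u=(\theta-r)/(\theta-r')$. The charge equals
$$\varphi(r)-\varphi(r')-(r'-r)\frac{\varphi(r')}{\theta-r'}\le\int_r^{r'}\big(|\varphi'(x)|-\kappa(\theta)\big)dx.$$

So, whether or not $a_i$ lies on a path, its charge is at most
$$(1-u(\theta))^+\varphi(P)+\int_P^1\big(|\varphi'(x)|-\kappa(\theta)\big)^+dx.$$
We integrate over $\theta$ and use (8) and Lemma 4. The expected charge is at most
$$P\varphi(P)+\int_P^1\big(x\varphi(x)\big)'dx=\varphi(1).$$
Undoing the rescaling and summing over the agents, we get $\mathbb E\,w(\mu)\ge(1-\varphi(1))OPT$, and $1-\varphi(1)>25/29$. $\square$

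## 10 Conclusion and Future Work

Deterministic mechanisms for the MVbM problem may have to give up half of the welfare to obtain complete reports. We have shown that, with randomization, the worst-case loss is exactly one ninth in three regimes: under known independent priors, in the large-market limit, and with two task values. Under independent priors, the same guarantee holds for every finite downward-closed problem.

The main question left open is whether a truthful mechanism attains $9/8$ on all instances. With unit capacities, the optimal ratio lies between $1.125$ and $1.16$, but our analysis of $\mathbb M_{RW}$ does not cover larger capacities. It would also be interesting to know whether Theorem 2 extends to correlated types, and what the optimal ratios become when agents can report edges that do not exist.

## Appendix

This appendix contains the two proofs that we postponed.

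### Missing Proofs

*Proof of Theorem 3.* Let $\mathcal A$ be a polynomial-time optimal algorithm, let $K$ be the largest size of a support, and let $\delta=\epsilon/(8nm)$. For a type $I=(T_i,b_i)$, let $V(I)$ be the largest value of a set of at most $b_i$ tasks of $T_i$.

After receiving the reports, the mechanism takes one of two branches.

- With probability $1-\epsilon/2$, it estimates each $g_i(J)$ by the mean $\hat g_i(J)$ of $\lceil K^2/\delta^2\rceil$ independent samples. It then runs $\mathbb M_{RS}$ with $\hat g_i$ in place of $g_i$.
- With probability $\epsilon/2$, it picks an agent $a_i$ uniformly at random. With probability $(|T_i|+b_i)/(2m)$, computed from the report, it gives that agent its best reported set of tasks. It assigns nothing else.

Both branches take polynomial time.

In the first branch, the surrogates of truthful agents follow their priors whatever the estimates are. Given the estimates, a report $I$ in the support therefore yields the utility $\sum_Jx_i(I,J)g_i(J)$. For $J\preceq I$, each sample lies in $[0,V(I)]$, so $\mathbb E|\hat g_i(J)-g_i(J)|\le\delta V(I)/K$. Hence the utility differs from its estimate $\sum_Jx_i(I,J)\hat g_i(J)$ by at most $\delta V(I)$ in expectation. The estimated utilities are monotone, so type $I$ gains at most $2\delta V(I)$ by misreporting in this branch.

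Any misreport lowers $|T_i|+b_i$ by at least $1$ and does not raise $V$. Through the second branch, it therefore costs at least
$$\frac\epsilon2\cdot\frac1n\cdot\frac{V(I)}{2m}=2\delta V(I).$$
So the mechanism is Bayesian truthful.

Finally, the estimates are unbiased, and $V(I_i)\le OPT$ on every profile. By Lemma 2, the first branch has expected welfare at least $(\alpha-n\delta)\,\mathbb E\,OPT$. The claim follows from $(1-\epsilon/2)(\alpha-\epsilon/8)\ge\alpha-\epsilon$. $\square$

*Proof of Lemma 4.* For $z\ge1$, let
$$x(z)=\frac59-\frac23\ln z-\frac1{18z^3},\qquad f(z)=\frac{4z^2}3+\frac2{3z}.$$
The function $x$ decreases from $x(1)=1/2$, the function $f$ increases from $f(1)=2$, and $f'(z)=-4z^2x'(z)$. Let $z_0$ be the root of $x$, and put $\eta=1/f(z_0)$. At $z=2.2845$ we have $\ln z<0.8262<\frac56-\frac1{12z^3}$, so $z_0>2.2845$. Since $f(2.2845)>7.25$, we get $\eta<4/29$.

Define $\varphi(x)=\eta/x$ on $[1/2,1]$, and $\varphi(x(z))=\eta f(z)$ for $z\in[1,z_0]$. Then $\varphi(0)=1$, $\varphi(1)=\eta$, and $\varphi'(x(z))=-4\eta z^2$. The two pieces have the same value and slope at $1/2$. So $\varphi$ is continuously differentiable, decreasing, and convex.

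The tangent to $\varphi$ at $x(z)$ vanishes at
$$\tau(z)=x(z)+\frac13+\frac1{6z^3},$$
which decreases from $\tau(1)=1$. By convexity, $\varphi(x)\ge4\eta z^2(\tau(z)-x)$ for all $x$. Hence $\kappa(\theta)\ge4\eta z^2$ whenever $\theta\le\tau(z)$, and in particular $\kappa\ge4\eta$ on $(0,1]$.

For $x\ge1/2$, we have $|\varphi'(x)|\le4\eta$, so both sides of the required inequality are $0$.

For $x=x(z)$, the left-hand side equals
$$\int_0^{4\eta z^2}\big|\{\theta\in(0,1]:\kappa(\theta)<\xi\}\big|\,d\xi\ \le\ \int_1^z\big(1-\tau(\zeta)\big)\,8\eta\zeta\,d\zeta.$$
The right-hand side of the required inequality is $\eta\big(f(z)-4z^2x(z)\big)$. It vanishes at $z=1$, and its derivative is
$$\eta\big(2f'(z)-8zx(z)\big)=8\eta z\Big(\frac23-\frac1{6z^3}-x(z)\Big)=8\eta z\big(1-\tau(z)\big).$$
It therefore equals the last integral. $\square$
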